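\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bbar}{\bar{\bm{\theta}}}
\newcommand{\etaE}{\eta^{\mathrm E}}
\newcommand{\etaU}{\eta^{\mathrm U}}
\newcommand{\gE}{\mathbf g^{\mathrm E}}
\newcommand{\gU}{\mathbf g^{\mathrm U}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A Short Convergence Proof for EMS-FL in Satellite-Terrestrial Networks via Per-Orbit Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated tuning of a mixture-of-experts (MoE) model through a single satellite has to cope with intermittent links. In the EMS-FL method of Xu, Zhang, Liu and Cui, every device cluster keeps training its own experts while out of coverage, so different parts of the model are stale by different amounts. The existing convergence proof follows these delays through separate chains of estimates for the experts and the gate. We give a much shorter proof, which compares every gradient computed during an orbit with one vector, the gradient at the satellite's model when the orbit begins. Under the same assumptions, it yields the original bound with the factor $C^2$ in the error term reduced to $C$, where $C$ is the number of clusters. The argument covers arbitrary step-sizes, unequal relevance ratios, and the synchronous baseline. An exactly solvable example shows that the original inequality must be read with equality in its step-size condition and with a common relevance ratio, and that our leading term is sharp outside this case as well.
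\end{abstract}

\section{Introduction}\label{sec:intro}
Large AI models need more data and computation than a single site can usually supply. Federated learning (FL) draws both from edge devices \cite{McMahan}, and the mixture-of-experts (MoE) architecture allows each device to work on a small part of the model \cite{Shazeer}. Xu, Zhang, Liu and Cui \cite{Xu} combined the two in a satellite-terrestrial network (STN). Their method, EMS-FL, gives disjoint groups of experts to $C$ device clusters. Each cluster trains its group without interruption and reports to the satellite once per orbit. The main theorem of \cite{Xu} bounds the average squared gradient of the satellite's model over $T$ orbits by an explicit quantity of order $1/\sqrt T$.

A proof of this theorem meets two challenges. The first is staleness: the clusters download at different times, and their devices then drift apart. The second is that the satellite updates the gate in every round but each expert group only once per orbit. The proof in \cite[Appendix A]{Xu}, which is the only one we know, splits the change in the loss into an expert part and a gate part. For each expert group, it moves the gradient to the last contact time, then to each local iterate, and then back to the start of the orbit through a lower bound on squared norms. For the gate, it applies the descent inequality round by round and makes a similar round trip. This takes about twenty displayed estimates.

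General tools for stale gradients are also available. Perturbed iterate analysis \cite{Mania} follows an auxiliary sequence to which every update is applied at once. In local stochastic gradient descent, this sequence is the mean of the local models, and its distance from them is bounded by counting steps \cite{Stich,Yu}. For instance, the authors of \cite{Nadiradze} derive convergence from such a distance bound alone, and the authors of \cite{Das} treat clusters that own disjoint blocks and synchronize simultaneously. However, the nonconvex bounds in \cite{Yu,Nadiradze,Das} concern the auxiliary sequence, limit the step-size in terms of the smoothness constant, and lose a factor of at least two in the leading term. They therefore do not give the inequality of \cite{Xu}.

Our proof takes the auxiliary sequence and the step counting from these works, and it borrows two further ideas. Treating a whole cycle as one inexact gradient step is classical for incremental methods \cite{BT} and is used for cyclic client participation in \cite{Cho}. Measuring the loss at an auxiliary point but the gradient at a real one comes from the analysis of error feedback \cite{Karimireddy}. What we add is the observation that, with these ideas, one reference gradient serves all blocks, devices and rounds of an orbit. For a linear loss it does not matter where a gradient is evaluated. After linearizing at the satellite's model, both challenges thus reduce to a single distance bound. The paper makes three contributions.

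\begin{itemize}
\item \textbf{A Short Proof:} We prove the theorem with one step count and one descent inequality per orbit. The gate is handled as one more block. No gradient is taken at a contact time, and no squared gradient norms at different points are compared.
\item \textbf{A Stronger Bound:} The error term is smaller than that of \cite{Xu} by a factor $C$. The result holds for all step-sizes and relevance ratios, without independence across devices. The baseline theorem of \cite{Xu} follows from the same lines.
\item \textbf{The Exact Leading Term:} The inequality in \cite{Xu} is stated for all sufficiently small step-sizes, and in that generality it is false. We prove it in the case to which its original derivation applies, and give the sharp leading term in general.
\end{itemize}

Section \ref{sec:model} sets up the system model, and Section \ref{sec:ems} recalls the training schemes. Section \ref{sec:conv} states the convergence results, Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

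\section{System Model}\label{sec:model}
We use the setting of \cite{Xu}, keeping only what enters the analysis.

\subsection{Learning Model}
One satellite serves $C$ clusters of $J$ devices each. Device $j$ of cluster $c$ has a local loss $F_{c,j}$, and the global loss is $F=\frac1{CJ}\sum_{c,j}F_{c,j}$. The trainable parameters are
\begin{align}
\bth=(\bm u,\bm e),\qquad \bm e=(\tilde{\bm e}_1,\dots,\tilde{\bm e}_C),
\end{align}
where $\bm u$ is the gate and $\tilde{\bm e}_c$ is the expert group assigned to cluster $c$ before training. We call $\bm u$ block $0$ and $\tilde{\bm e}_c$ block $c$. Block $b$ of a vector $\bm y$ is written $[\bm y]_b$, and $\nabla_bF=[\nabla F]_b$. The initial model is $\bth_0$. With $F^\star=\inf F$, the initial gap $\Delta=\E[F(\bth_0)-F^\star]$ is taken to be finite.

\subsection{Satellite-Ground Communication Model}
Training proceeds in rounds $t=0,1,\dots$. In round $t$, the satellite is connected only to the cluster $c$ with $c\equiv t\pmod C$, and parameters are exchanged without error. Each cluster is thus connected exactly once in any $C$ consecutive rounds. The orbital cycles begin at $t=0,C,2C,\dots$.

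\section{EMS-FL for STN-Assisted MoE Fine-Tuning}\label{sec:ems}
This section recalls the two schemes analyzed in \cite{Xu}. In both, $\bth_t=(\bm u_t,\bm e_t)$ denotes the model that the satellite sends down in round $t$, and $\etaE,\etaU>0$ are the expert and gate step-sizes.

\subsection{Synchronous FL Baseline}
Only the connected cluster trains. Its device $j$ computes stochastic gradients $\gE_{t,j}$ and $\gU_{t,j}$ at $\bth_t$, for all the experts and for the gate, respectively. Aggregation gives
\begin{align}
\bm e_{t+1}&=\bm e_t-\frac{\etaE}{J}\sum_{j=1}^J\gE_{t,j},\\
\bm u_{t+1}&=\bm u_t-\frac{\etaU}{J}\sum_{j=1}^J\gU_{t,j}.\label{eq:gate}
\end{align}

\subsection{EMS-FL for MoE}
The satellite and all devices start from $\bth_0$. Round $t$ of \cite[Algorithm 2]{Xu} has three stages.
\begin{itemize}
\item \textbf{Upload and download}: The satellite replaces the expert group of the connected cluster by the mean of that cluster's $J$ local copies. The resulting model is $\bth_t$, and the connected devices overwrite their models with it.
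\item \textbf{Local expert update}: Let $\bm x_{t,c,j}$ be the entire model now held by device $j$ of cluster $c$, including its frozen blocks. Every device, connected or not, computes a stochastic gradient $\gE_{t,c,j}$ for block $c$ at $\bm x_{t,c,j}$ and subtracts $\etaE\gE_{t,c,j}$ from its copy of that block.
\item \textbf{Gate update}: Each connected device $j$ also computes a stochastic gate gradient $\gU_{t,j}$ at $\bth_t$. The satellite applies \eqref{eq:gate} and returns $\bm u_{t+1}$ to these devices.
\end{itemize}

\section{Convergence Analysis}\label{sec:conv}
As in \cite{Xu}, performance is measured at the satellite at the start of each cycle, through
\begin{align}
\mathcal G_T=\frac1T\sum_{t=0,C,\dots,(T-1)C}\E\|\nabla F(\bth_t)\|^2 .
\end{align}
The next three assumptions are those of \cite{Xu}, without the independence required there of the expert gradients. We write $\E_t$ for expectation given $\bth_0$ and all gradients of the rounds before $t$. These data determine $\bth_t$ and every $\bm x_{t,c,j}$. The conditioning is implicit in \cite{Xu}, and Remark \ref{rem:weak} covers a weaker reading of it.

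\begin{assumption}[$L$-smoothness]\label{ass:smooth}
The loss $F$ is differentiable, and $\|\nabla F(\bm y)-\nabla F(\bm z)\|\le L\|\bm y-\bm z\|$ for all $\bm y,\bm z$.
\end{assumption}

\begin{assumption}[Bounded Gradients]\label{ass:grad}
At every point, $\|\nabla_{\bm e}F\|\le G_E$ and $\|\nabla_{\bm u}F\|\le G_U$.
\end{assumption}

\begin{assumption}[Bounded Gradient Error in EMS-FL]\label{ass:var}
There are constants $\gamma_1,\dots,\gamma_C>0$, with maximum $\gamma$ and minimum $\gamma_{\min}$, such that for all $t,c,j$,
\begin{align}
\E_t\gE_{t,c,j}&=\gamma_c\nabla_cF(\bm x_{t,c,j}),\\
\E_t\gU_{t,j}&=\nabla_0F(\bth_t).
\end{align}
The deviations from these conditional means have expected squared norms at most $\gamma^2\sigma_E^2$ and $\sigma_U^2$, respectively.
\end{assumption}

The \emph{relevance ratio} $\gamma_c$ is the share of the data of cluster $c$ that concerns group $c$, divided by the corresponding share of the global data.

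\begin{theorem}[Convergence of EMS-FL]\label{thm:ems}
Let Assumptions \ref{ass:smooth}--\ref{ass:var} hold. For any $\etaE,\etaU>0$, put $\eta=\min\{\gamma_{\min}\etaE,\etaU\}$ and
\begin{align}
V=C(\gamma\etaE)^2(G_E^2+\sigma_E^2)+(\etaU)^2(G_U^2+\sigma_U^2).
\end{align}
Then, for every $T\ge1$, EMS-FL satisfies
\begin{align}\label{eq:general}
\mathcal G_T\le\frac{\Delta}{\eta CT}+\frac{5LCV}{\eta}.
\end{align}
In particular, if all $\gamma_c$ equal $\gamma$ and $\etaE=\etaU/\gamma=1/\sqrt T$, then
\begin{align}\label{eq:special}
\mathcal G_T\le\frac{\Delta}{\gamma C\sqrt T}
+\frac{5LC\gamma[C(G_E^2\!+\!\sigma_E^2)\!+\!G_U^2\!+\!\sigma_U^2]}{\sqrt T}.
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

For comparison, the inequality of \cite[Theorem 1]{Xu} is
\begin{align}\label{eq:original}
\mathcal G_T\le\frac{\Delta}{\gamma C\sqrt T}
+\frac{5LC^2\gamma[C(G_E^2\!+\!\sigma_E^2)\!+\!G_U^2\!+\!\sigma_U^2]}{\sqrt T},
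\end{align}
which follows from \eqref{eq:special} because $C\le C^2$.

\begin{rem}[Scope of the Original Statement]\label{rem:scope}
The two conditions attached to \eqref{eq:special} are both used in the original derivation, and Section \ref{sec:example} shows that \eqref{eq:original} fails if either is dropped.

First, \cite{Xu} states \eqref{eq:original} for $\etaE\le\etaU/\gamma\le1/\sqrt T$. Over this range, summing the one-cycle estimate of \cite[Appendix A]{Xu} gives \eqref{eq:general} with $\eta=\gamma\etaE$ and with $5LC^2V$ in place of $5LCV$. That expression becomes \eqref{eq:original} when both step-size inequalities are equalities.

Second, the expert gradients in \cite{Xu} are scaled by $\gamma_c$ in the formula of Assumption 3, but by a common $\gamma$ in its wording and throughout the proof. For unequal ratios and $\etaE=\etaU/\gamma=1/\sqrt T$, \eqref{eq:general} is \eqref{eq:special} with its right side multiplied by $\gamma/\gamma_{\min}$. If all ratios lie in $[1,C]$, this factor is at most $C$. Then \eqref{eq:original} holds with the single change of $\gamma$ to $\gamma_{\min}$ in its first term.
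\end{rem}

In the baseline, each connected device estimates the gradient of all the experts, so Assumption \ref{ass:var} is replaced as follows.

\begin{assumption}[Bounded Gradient Error in Baseline]\label{ass:base}
The gate gradients are as in Assumption \ref{ass:var}. For all $t,j$, we have $\E_t\gE_{t,j}=\nabla_{\bm e}F(\bth_t)$ and $\E\|\gE_{t,j}-\nabla_{\bm e}F(\bth_t)\|^2\le\zeta_E^2+\sigma_E^2$.
\end{assumption}

\begin{theorem}[Convergence of Baseline]\label{thm:base}
Let Assumptions \ref{ass:smooth}, \ref{ass:grad} and \ref{ass:base} hold. For any $\etaE,\etaU>0$ and $T\ge1$, the baseline satisfies \eqref{eq:general} with $\eta=\min\{\etaE,\etaU\}$ and
\begin{align}
V=(\etaE)^2(G_E^2+\zeta_E^2+\sigma_E^2)+(\etaU)^2(G_U^2+\sigma_U^2).
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

For $\gamma\ge1$ and $\etaE=\etaU/\gamma=1/\sqrt T$, this is the bound of \cite[Theorem 2]{Xu}, again with $C$ in place of $C^2$. At these step-sizes, the leading term for EMS-FL is that of the baseline divided by $\gamma_{\min}$. The guaranteed gain is therefore set by the cluster that is least well matched to its experts.

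\section{Numerical Example}\label{sec:example}
The following instance can be solved exactly. Take $C=2$, $J=1$ and scalar blocks. Let both local losses equal $F(\bth)=\phi(\tilde e_1)$, where
\begin{align}
\phi(z)=\begin{cases}z^2/2,&|z|\le1,\\ |z|-1/2,&|z|>1,\end{cases}
\end{align}
and let all gradients be exact. Since $\nabla_2F=0$, Assumptions \ref{ass:smooth}--\ref{ass:var} hold with $\gamma_1=1$, any $\gamma_2=\gamma\in[1,2]$, $L=G_E=G_U=1$ and $\sigma_E=\sigma_U=0$.

Fix $0<\kappa\le1$. Use $\etaE=\kappa/\sqrt T$ and $\etaU=\gamma/\sqrt T$, and start from $\tilde e_1=1+2\kappa\sqrt T$. Each of the $2T$ rounds lowers the copy of $\tilde e_1$ in cluster $1$ by $\kappa/\sqrt T$, so no copy falls below $1$. Hence $\mathcal G_T=1$, while $\Delta=\frac12+2\kappa\sqrt T$. The right side of \eqref{eq:original} equals
\begin{align}
\frac\kappa\gamma+\frac{1/(4\gamma)+60\gamma}{\sqrt T}.
\end{align}
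For $T=10^6$, this is below $0.57$ when $(\kappa,\gamma)=(\frac12,1)$ and below $0.63$ when $(\kappa,\gamma)=(1,2)$. Thus \eqref{eq:original} can fail for a smaller step-size and for unequal ratios. The right side of \eqref{eq:general} is $1+O(1/\sqrt T)$ for every fixed $\kappa$ and $\gamma$, with the limit coming from its first term. The coefficient of that term therefore cannot be lowered.

\section{Conclusion}\label{sec:conclusion}
We proved the convergence of EMS-FL by linearizing the loss once per orbit at the satellite's model. The contact schedule enters only through a count of the steps that separate two models, so the gate, the experts and the baseline need no separate arguments. The resulting bound holds for all step-sizes, has a sharp leading term, and improves the error term of \cite{Xu} by a factor $C$.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:ems}}
Write $\rms{X}=(\E\|X\|^2)^{1/2}$. In round $\tau$, there are $J$ \emph{steps} on each block, namely $\bm s_{\tau,0,j}=\etaU\gU_{\tau,j}$ on the gate and $\bm s_{\tau,c,j}=\etaE\gE_{\tau,c,j}$ on group $c$. Put $h_0=\etaU$, $h_c=\gamma_c\etaE$ and $\bm x_{\tau,0,j}=\bth_\tau$. Assumptions \ref{ass:grad} and \ref{ass:var} give, for $b=0,\dots,C$,
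\begin{align}\label{eq:steps}
\E_\tau\bm s_{\tau,b,j}=h_b\nabla_bF(\bm x_{\tau,b,j}),\quad
\E\|\bm s_{\tau,b,j}\|^2\le v_b,
\end{align}
where $v_0=(\etaU)^2(G_U^2+\sigma_U^2)$ and $v_c=(\gamma\etaE)^2(G_E^2+\sigma_E^2)$. Note that $h_b\ge\eta$ and $\sum_bv_b=V$.

Let $\bbar_\tau$ be the model that the satellite would hold if all clusters uploaded in round $\tau$. Its gate is $\bm u_\tau$, and its block $c$ is the mean of the copies of that block in cluster $c$. Aggregation preserves this mean, so $\bbar_0=\bth_0$ and
\begin{align}\label{eq:bar}
[\bbar_{\tau+1}]_b=[\bbar_\tau]_b-\frac1J\sum_{j=1}^J\bm s_{\tau,b,j}.
\end{align}
The mean in \eqref{eq:bar} also has second moment at most $v_b$, and we count it as a step too.

\emph{1) Counting steps.} Write $\bm y\sim\bm z$ if each block of $\bm y-\bm z$ is, up to sign, a sum of at most $C$ steps with nonrandom indices. By the triangle inequality in each block, $\bm y\sim\bm z$ implies $\rms{\bm y-\bm z}\le R$, where $R=C\sqrt V$.

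Fix the first round $t$ of a cycle, and let $t\le\tau<t+C$. Let $r\le\tau$ be the last round in which the device computing $\bm s_{\tau,b,j}$ downloaded the model, counting initialization as a download in round $0$. Then $\tau-r<C$ and $|r-t|<C$, and we have
\begin{align}\label{eq:chain}
\bbar_{t+C}\sim\bbar_t\sim\bth_t\sim\bth_r\sim\bm x_{\tau,b,j}.
\end{align}
The first link is \eqref{eq:bar}. The second holds because $\bth_t$ lacks only the steps not yet uploaded, fewer than $C$ per group. For the third, between $\bth_r$ and $\bth_t$ the gate takes fewer than $C$ steps, and each group receives at most one upload, which carries at most $C$ steps. For the fourth, since its download the device has taken $\tau-r$ steps on its own group and received at most one gate step.

\emph{2) Descent over one cycle.} Put $\bm a=\nabla F(\bth_t)$, $\bm a_b=[\bm a]_b$ and $\bm d=\bbar_{t+C}-\bbar_t$. Assumption \ref{ass:smooth} and the first two links of \eqref{eq:chain} give
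\begin{align}\label{eq:descent}
\E[F(\bbar_{t+C})-F(\bbar_t)]
&\le\E\langle\nabla F(\bbar_t),\bm d\rangle+\tfrac12LR^2\nonumber\\
&\le\E\langle\bm a,\bm d\rangle+\tfrac32LR^2 .
\end{align}
The last two links give $\rms{\nabla F(\bm x_{\tau,b,j})-\bm a}\le2LR$. As $\bm a$ is determined before the gradients of round $\tau$ are drawn, \eqref{eq:steps} yields
\begin{align}\label{eq:onestep}
\E\langle\bm a_b,\bm s_{\tau,b,j}\rangle
&=h_b\,\E\langle\bm a_b,\nabla_bF(\bm x_{\tau,b,j})\rangle\nonumber\\
&\ge\eta\,\E\|\bm a_b\|^2-2LR\,h_b\rms{\bm a_b}.
\end{align}
By Assumption \ref{ass:grad} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:cs}
\sum_bh_b\rms{\bm a_b}\le\etaU G_U+\gamma\etaE\sqrt C\,G_E\le\sqrt{2V}.
\end{align}
Average \eqref{eq:onestep} over $j$, and sum over the blocks and the $C$ rounds of the cycle. By \eqref{eq:bar} and \eqref{eq:cs}, this gives $\E\langle\bm a,\bm d\rangle\le-\eta C\,\E\|\bm a\|^2+2\sqrt2LR^2$. Since $\frac32+2\sqrt2<5$, \eqref{eq:descent} implies
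\begin{align}\label{eq:cycle}
\eta C\,\E\|\nabla F(\bth_t)\|^2\le\E[F(\bbar_t)\!-\!F(\bbar_{t+C})]+5LC^2V .
\end{align}
Over $t=0,C,\dots,(T-1)C$, the differences on the right telescope to at most $\Delta$. Dividing the sum by $\eta CT$ proves \eqref{eq:general}, and \eqref{eq:special} follows by substitution. \hfill$\square$

\begin{rem}[Weaker Unbiasedness]\label{rem:weak}
Under the two conditions of \eqref{eq:special}, inequality \eqref{eq:original} holds even if each gradient is unbiased only given its own evaluation point $\bm x=\bm x_{\tau,b,j}$. The error $\bm n=\bm s_{\tau,b,j}-h_b\nabla_bF(\bm x)$ still satisfies $\E\langle\nabla_bF(\bm x),\bm n\rangle=0$, so the second-moment bound in \eqref{eq:steps} is unchanged. Estimate \eqref{eq:onestep} gains the term
\[
\E\langle\bm a_b,\bm n\rangle=\E\langle\bm a_b-\nabla_bF(\bm x),\bm n\rangle\ge-2LR\sqrt{v_b}.
\]
As $\sum_b\sqrt{v_b}\le\sqrt{(C+1)V}$, the constant $5$ in \eqref{eq:cycle} becomes $5+2\sqrt{C+1}$, which is at most $5C$ for $C\ge2$. For $C=1$, we have $\bm x=\bth_t$ and the new term vanishes.
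\end{rem}

\subsection{Proof of Theorem \ref{thm:base}}
Use only two blocks, $\bm u$ and $\bm e$. Keep the notation for the gate, and for $\bm e$ put $\bm s_{\tau,1,j}=\etaE\gE_{\tau,j}$, $h_1=\etaE$ and $v_1=(\etaE)^2(G_E^2+\zeta_E^2+\sigma_E^2)$. Then \eqref{eq:steps}--\eqref{eq:chain} hold with $\bbar_\tau=\bm x_{\tau,b,j}=\bth_\tau$ and $r=\tau$. The sum in \eqref{eq:cs} is at most $\etaU G_U+\etaE G_E\le\sqrt{2V}$. Hence \eqref{eq:cycle} and \eqref{eq:general} follow as before. \hfill$\square$

\end{document}
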